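# Asymptotically Optimal Filling of a Cache with One or Two Relocations per Page

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of an initially empty cache of $N$ slots can be filled by $N$ randomly accessed pages. Each page has at most $p$ admissible slots, and a chain of at most $k$ cached pages may be relocated to admit a new one. The admissible sets are independent, with a distribution chosen by the designer, and computation is unrestricted. We let $N\to\infty$ and then take $p$ large. Even with unlimited rearrangement, a fraction at least $e^{-p}$ of the cache stays empty. We show that two relocations already achieve $(1+o(1))e^{-p}$. With one relocation, the least possible empty fraction is $\exp[-p+\Theta(p/\log^*p)]$, where $\log^*$ is the iterated logarithm.

---

A cache keeps some pages of the main memory close to the processor. To make lookups fast, each page is allowed in only a small number $p$ of the cache's slots. The price is that a page may find all its slots taken while others stand empty.

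Majumdar and Radhakrishnan [1] measured this loss by the *performance factor* $\alpha$, the fraction of an $N$-slot cache filled by $N$ random pages. They found that the hash-rehash strategy, and the skewed-associative strategy [2] with equal banks, both leave a fraction of order $1/p$ empty. They also found that two banks do better when their sizes differ. Behind these calculations lies the question of which organization uses the cache best. In this Letter we answer it asymptotically for caches that may shift one or two pages when a new page arrives.

The model is as follows. The cache starts empty, and $N$ pages arrive one at a time. Page $y$ has a fixed set $H(y)$ of at most $p$ slots, its *addresses*. These sets are independent and have a common distribution, which is part of the strategy.

A strategy of *depth* $k$ may send an arriving page back to the main memory, or put it at one of its addresses. A page displaced in this way may be relocated to another of its own addresses, and so on, for at most $k$ relocations. If this chain does not end at an empty slot, the last displaced page is sent back. Decisions may depend on all pages seen so far and on coin tosses.

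Let $W$ be the final number of empty slots, which is also the number of pages sent back. We write $\alpha_k(p)$ for the upper limit, as $N\to\infty$, of the supremum of $1-\mathbb EW/N$ over strategies of depth $k$. Earlier work, mostly on hash tables, falls into three regimes.

**No relocation:** Banks of geometrically decreasing size [3] reach occupancy $1-\delta$ with $O(\log^2(1/\delta))$ addresses [4]. Farach-Colton, Krapivin and Kuszmaul [5] showed that a table that never moves keys needs $\Omega(\log^2(1/\delta))$ probes in the worst case. Average costs can be much smaller [5,6].

**Many relocations:** Cuckoo hashing needs only about $\ln(1/\delta)$ addresses. Kuszmaul and Mitzenmacher [7] attain this with expected insertion time $O(1/\delta)$. Krapivin and Kuszmaul [8] use $O(\log(1/\delta))$ addresses and $O(\log(1/\delta))$ time, and also support deletions. With deletions and this many addresses, they show that the number of moves per operation must grow as $\delta\to0$.

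**One or two relocations:** This is the regime suited to hardware, as in the zcache [9]. Kirsch and Mitzenmacher [10] showed, by numerical study of the fluid limits of particular schemes, that one move improves utilization considerably. To our knowledge, the best utilization possible with a bounded number of moves has not been determined.

Let $\log^*p$ be the number of times $\log_2$ must be applied to $p$ to reach a number at most $1$. Our result is the following.

**Theorem.** *There are constants $c,C>0$ such that, for all sufficiently large $p$,*

$$\exp\Big(-p+\frac{c\,p}{\log^*p}\Big)\le 1-\alpha_1(p)\le\exp\Big(-p+\frac{C\,p}{\log^*p}\Big),\tag{1}$$

*and, for every $k\ge2$,*

$$e^{-p}\le 1-\alpha_k(p)\le\Big(1+\frac{C}{\log^*p}\Big)e^{-p}.\tag{2}$$

*The lower bound in (2) holds even if all pages are known in advance and can be rearranged freely.*

Thus a single relocation reduces the number of addresses needed for occupancy $1-\delta$ to $(1+o(1))\ln(1/\delta)$. Two relocations match unlimited rearrangement even in the leading constant of the empty fraction, and one relocation does not.

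Throughout, $p$ is large and fixed while $N\to\infty$. The symbols $O$ and $o$ refer to the dependence on $p$, uniformly in all indices. "With high probability" (whp) refers to $N\to\infty$. We ignore the rounding of quantities proportional to $N$. We also use two standard consequences of the method of bounded differences [11]. Whp, a count of $O(N)$ successive events stays within $N^{2/3}$ of the sum of their conditional probabilities. Likewise, a function of a linear number of independent variables, with bounded differences, stays within $N^{2/3}$ of its mean.

The lower bound in (2) is elementary. Put $q_v=\Pr[v\in H(y)]$ and $q(V)=\sum_{v\in V}q_v$, so that the $q_v$ sum to at most $p$. A slot that is nobody's address stays empty. By convexity,

$$\mathbb EW\ge\sum_v(1-q_v)^N\ge N(1-p/N)^N.\tag{3}$$

The other bounds take more work. We first prove the lower bound in (1), and then give one construction for both upper bounds.

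**The limit of one relocation:** As in the lower bounds of [5], we examine each scale of the remaining time separately. A slot that is still empty at a late time must be reachable, either directly or through pages sitting in frequently addressed slots. The main point is that such a slot can be used effectively only about $\log^*p$ times.

Put $\Delta=p/(10^5\log^*p)$. Suppose that, for arbitrarily large $N$, a strategy of depth $1$ has $\mathbb EW\le Ne^{-p+\Delta}$. By (3), at most $2e^{-\Delta}N$ slots have $q_v<(p-2\Delta)/N$. Hence $\sum_v\min(q_v,p/N)\ge p-3\Delta$, and

$$\sum_v(q_v-p/N)^+\le3\Delta.\tag{4}$$

Call $u$ *heavy* if $q_u>2p/N$, and *light* otherwise. By (4), the $q_u$ of the heavy slots sum to at most $6\Delta$.

Let $s_j=N4^{-j}$. Phase $j\ge0$ begins when $s_j$ pages are still to come. Let $F_j$ be the set of slots empty at that moment, and $y_j(u)$ the page then in slot $u$, with $H(y_j(u))=\emptyset$ if there is none. Let $G_j$ be the set of slots first filled during phase $j$. The sets $G_j$ are disjoint. For $j\le p/5$ we have $s_j\ge Ne^{-0.28p}$ and

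$$\mathbb E|F_j|\le 2s_j,\qquad \tfrac34s_j-W\le|G_j|\le s_j.$$

For $v\in F_j$ define

$$R_j(v)=q_v+\sum_{u:\,v\in H(y_j(u))}q_u.$$

The slot $v$ stays empty unless a future page addresses $v$ or one of the slots $u$ in this sum. If $R_j(v)\le p/(4s_j)$, it therefore stays empty with conditional probability at least $e^{-0.3p}$. The expected number of such $v\in F_j$ is consequently at most $Ne^{-0.6p}$. It follows that, for $j\le p/5$,

$$\mathbb E\sum_{v\in G_j}\min\big(R_j(v),p/s_j\big)\ge p/8.$$

Sum this over $I=\{j:p/10\le j\le p/5\}$. The terms $q_v$ contribute at most $p$, so

$$\mathbb EZ\ge\frac{p^2}{100},\qquad Z=\sum_{j\in I}\sum_u\min(q_u,p/s_j)\,\big|H(y_j(u))\cap G_j\big|.\tag{5}$$

We shall contradict (5).

The sets $G_j$ are chosen adaptively, and the following estimate allows for this. Let $X(v)$ count the pages that address $v$ in a batch of at most $s$ arrivals. Conditionally on everything before the batch, $\mathbb E\,2^{X(v)-2sq_v}\le1$. Also $x\le z+2^{x-z}$ for all real $x,z$. Hence, if $F$ is known before the batch and $G$ is any random subset of $F$,

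$$\mathbb E\sum_{v\in G}X(v)\le2s\,\mathbb Eq(G)+z\,\mathbb E|G|+2^{-z}\,\mathbb E|F|.\tag{6}$$

Consider first the light slots. The set $G=\bigcup_{j\in I}G_j$ has at most $N4^{-p/10}$ elements, so $q(G)\le4\Delta$ by (4). Each pair $(y,v)$ with $v\in H(y)\cap G$ occurs at most once in $Z$. Using (6) with $s=N$ and $z=0$, we find that light slots contribute at most $18p\Delta$ to $\mathbb EZ$.

For a heavy slot $u$, let $j(u)$ be the least $j\ge0$ with $q_us_j\le p/1000$. For $j<j(u)$, the numbers $p/s_j$ are below $1000q_u$ and form a geometric progression of ratio $4$. These terms contribute at most $7pq_u$.

Group the terms with $j\ge j(u)$ by *tenancy*, that is, by the uninterrupted stay of one page in $u$. Since the $G_j$ are disjoint, each tenancy contributes at most $pq_u$. We use this bound for the first tenancy that occurs in these terms. Every later one begins in a phase $a=j(u)+i$ with $i\ge0$, at a time when $u$ is already occupied. There are three cases.

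(a) The tenancy begins with a relocation. The depth is $1$, so some page is then sent back. Over all slots there are at most $W$ such tenancies, and each contributes at most $p^2e^{0.28p}/N$. Their expected total is at most $1$.

(b) The tenancy begins with an arrival and lasts until the start of a phase $j\in I$ with $j-a>2^i$. Every later tenancy of $u$ then has offset $i'\ge2^i$. All offsets are at most $p$, so $u$ has at most $\log^*p+2$ tenancies of this kind.

(c) The tenancy begins with an arrival, and all its terms have $n=j-a\le2^i$. Each such term has weight at most

$$q_u\le\frac{p\,4^{-i}}{1000\,s_a}\le\frac{p}{1000\,n^2s_a}.$$

Apply (6) to the pages of phase $a$, with $s=s_a$, $F=F_a$, $G=G_j$ and $z=2n$. The expected total of case (c), over all slots, is at most

$$\frac p{1000}\sum_{j\in I}\sum_{n\ge1}\frac{2\,\mathbb Eq(G_j)+(2n+2)4^{-n}}{n^2}\le\frac{p^2}{250}.$$

Adding the contributions gives

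$$\mathbb EZ\le18p\Delta+6p\Delta(\log^*p+10)+1+\frac{p^2}{250}<\frac{p^2}{100}.$$

This contradicts (5) and proves the lower bound in (1).

We turn to the construction. Almost all slots form one main bank, which receives almost all addresses. The last pages are absorbed by a small *reserve* of geometrically decreasing banks, as in [3,4]. Through a relocation, an arriving page can use the reserve addresses of order $p$ other pages. This nearly fills each reserve bank. The remaining holes are filled through frequently addressed slots called *portals*, each of which is used about $\log^*p$ times.

We treat the reserve first, as a separate game. The parameters are

$$b=\lfloor\tfrac14\log^*p\rfloor,\quad \Lambda=2^{30},\quad\varepsilon=10^4\Lambda/b,\quad J=\lfloor p/10\rfloor,\quad\theta=\lfloor p/30\rfloor,$$

together with $\ell_0=b$ and $\ell_i=\Lambda^{4\ell_{i-1}}$. Each step of this recursion raises $\log^*$ by at most $2$. Hence

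$$\Lambda^{4\ell_b}\le\log_2p.\tag{7}$$

**The reserve game:** There are $r$ slots, with $r$ proportional to $N$. They form banks $Q_1,\dots,Q_J$ of sizes $n_j\propto\Lambda^{-j}$. Bank $j$ is *early* if $j\le2\ell_b$, and is an *anchor* if $b$ divides $j$. In each bank $Q_g$ we fix a set $P_g$ of $n_g/p$ portals.

Two kinds of pages take part. Each address below is independent and uniform in the stated set.

- A *carrier* has $b$ *regular* addresses in each early bank. It picks a uniform residue modulo $b$ and has one regular address in each non-early bank whose index has that residue. It also has one *overflow* address and one *exit* address in each anchor. This makes at most $p/(2b)$ addresses.
- A *pilot* picks a uniform *label* $j\in\{1,\dots,J\}$ and has $J$ *target* addresses in $Q_j$. It also has one *portal* address in each $P_g$ and one exit address in each anchor. This makes at most $3J$ addresses.

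The game has $r$ rounds. Each round offers three batches of $\theta$ new carriers. After round $r/3$, each round also offers a new pilot, independently with probability $\varepsilon$. The player may do one of two things. It may put an offered carrier at one of its empty addresses. Or it may put the pilot at one of its portal addresses and move the resident of that portal to an empty address of its own. Either action fills one slot. A round with no action is *idle*.

**Lemma 1.** *The game can be played so that whp at most $e^{-2p}r$ slots remain empty.*

We first describe the play. Phase $a$, for $1\le a\le J-b$, ends at round

$$t_a=n_1+\dots+n_{a-1}+n_a/2.$$

It has $(n_{a-1}+n_a)/2$ rounds, where $n_0=0$. Nothing is done after the last phase. Write $a^*$ for the least multiple of $b$ greater than $a$.

For each $1\le i\le b$, the set $P_g$ is *restocked* in phase $g+3\ell_{i-1}$, for the labels $j\le J$ with

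$$g+\ell_i<j\le g+2\ell_i.\tag{8}$$

If this is phase $a$, then $\ell_i/2<j-a\le2\ell_i$. These ranges are disjoint for different $i$. So in any phase, a label is eligible for at most one $P_g$.

At the end of a restocking, for each eligible label $j$, the first $h=n_g/(4p\ell_i)$ pilots installed with that label become *helpers*. Only then do we inspect their target addresses. These hit a slot of $Q_j$ on average $D=hJ/n_j$ times. A slot hit fewer than $D/2$ times is declared *weak*. If $Q_j$ is not early, then at the start of phase $j+2$ its empty slots that were never declared weak are assigned disjoint sets of helpers, in a way specified below.

In a round of phase $a$, the player tries the following steps in order and stops when a slot is filled.

1. *Rescue (even rounds).* If a portal address of the pilot holds a helper assigned to a still empty slot of $Q_{a-2}$, the pilot takes the portal and the helper takes that slot.
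2. *Restock (odd rounds).* Suppose the pilot is eligible for $P_g$, and is the first such pilot in this restocking to address the portal $u\in P_g$. If $u$ has a resident, inspect the resident's exit address in $Q_{a^*}$. If that slot is empty, move the resident there and install the pilot in $u$.
3. *Weak slots.* Use a regular address of the first batch to fill a slot declared weak at the end of phase $a-1$.
4. *Regular placement.* Use a regular address of the second batch to fill a slot of $Q_{a-1}$ or, failing that, of $Q_a$.
5. *Overflow.* Use an overflow address of the third batch to fill a slot of $Q_{a^*}$.

*Proof of Lemma 1.* Put $\omega=e^{-3p}r$. Since $n_J\ge e^{-2.1p}r$, we have $p^3\omega=o(n_J)$. We begin with three estimates.

*Filling time.* Suppose a set has at most $v_0$ empty slots. Suppose that, while $v$ of them remain, each trial fills one with conditional probability at least $\kappa(1-e^{-\lambda v})$. Let $v_0$, $v_1$ and $1/\lambda$ be proportional to $N$, with $v_1\le v_0$. Then whp at most $v_1$ slots remain after

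$$\kappa^{-1}\big[v_0+\lambda^{-1}\ln(v_0/v_1)\big]+\omega\tag{9}$$

trials. Indeed, the number of trials needed is dominated by a sum of independent geometric variables, one for each $v_1<v\le v_0$. Their means are at most $\kappa^{-1}(1+1/(\lambda v))$, and their total variance is at most linear in $N$. Chebyshev's inequality gives (9).

For a subset of $Q_j$ and the regular addresses of one batch, we may take $\kappa=1$ and $\lambda=\theta/(bn_j)$. If $Q_j$ is early, we may take $\lambda=\theta b/n_j$. Each batch is independent of whether its step is reached.

*Weak slots are rare.* By (8), $D\ge\Lambda^{j-g}/(44(j-g))$. By Chebyshev's inequality and bounded differences, one restocking whp declares at most a fraction $5/D$ of $Q_j$ weak. A pair $(g,j)$ determines $i$, and $j-g>\ell_1$. Summing over $g$, only $o(n_j)$ slots of $Q_j$ are ever declared weak.

*Helpers can be assigned.* Fix a restocking and a label $j$. By (7), $h\le n_j$. For $V\subseteq Q_j$ of density $0<\rho\le p^{-5}$, let $Y(V)$ be the number of target addresses of these helpers in $V$, minus the number of these helpers with a target address in $V$. With $x=1/(\rho p^2)$,

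$$\mathbb E\,x^{Y(V)}\le\Big(1+\sum_{s\ge2}\frac{(p\rho)^sx^{s-1}}{s!}\Big)^h\le(1+\rho)^h\le e^{|V|}.$$

There are at most $(e/\rho)^v$ sets of size $v=\rho n_j$. The probability that one of them has $Y(V)\ge2v$ is therefore at most $(e^2p^4v/n_j)^v$. The sum of this bound over $1\le v\le p^{-5}n_j$ tends to zero as $N\to\infty$.

So whp every set $V$ of at most $p^{-5}n_j$ non-weak slots is addressed by at least $(D/2-2)|V|$ helpers. By Hall's theorem, the slots of any such set can be given disjoint sets of $\lceil D/4\rceil$ helpers that address them. This is the assignment we use, separately for each $P_g$.

We now show by induction that whp the following hold at the end of phase $a$.

(i) Each $Q_j$ with $j\le a-2$ has at most $p\omega$ empty slots. The bank $Q_{a-1}$ has at most $p^{-5}n_{a-1}$, and at most $\omega$ if it is early.

(ii) Phase $a$ had at most $\omega$ idle rounds, and its steps 2 and 5 filled at most $p^{-1/2}n_a$ slots.

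(iii) At most $\omega$ of the slots declared weak at the end of phase $a-1$ are empty.

(iv) Each restocking of phase $a$ installed at least $h$ pilots of each eligible label.

Assume these statements for all earlier phases.

We start with (ii). Throughout phase $a$, the banks $Q_1,\dots,Q_a$ have at least $n_a/2$ empty slots, since at most $t_a$ rounds have been played. By (i), only $o(n_a)$ of them lie before $Q_{a-1}$. So at least a fraction $1/(5\Lambda)$ of $Q_{a-1}$ or of $Q_a$ is empty. Step 4 thus fails with probability at most $\exp(-\theta/(5\Lambda b))\le1/p$, and step 5 is reached $O(n_a/p)$ times. Step 2 fills at most $b\Lambda^{3\ell_b}n_a/p$ slots. By (7), the two together are below $p^{-1/2}n_a$.

It follows that each $Q_j$ with $j>a$ has only $o(n_j)$ occupied slots throughout the phase. These are weak slots, and at most $b\Lambda^bp^{-1/2}n_j$ slots filled by steps 2 and 5. The same holds for $Q_a$ at the start of the phase. Step 5 therefore fails with probability $o(1)^\theta\le e^{-4p}$, which proves (ii).

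The slots in (iii) lie in banks of index at least $a+\ell_1/3$, whose total size is at most $m=2\Lambda^{-\ell_1/3}n_a$. Step 1 fills at most $p^{-5}n_{a-2}$ slots. So all but $o(n_a)$ rounds of the phase reach steps 3 and 4. Any $v$ of the slots in (iii) have density at least $v/m$ in some bank. Hence (9) applies to step 3 with $1/\lambda=bm/\theta=o(n_a/p)$, $v_0=m$ and $v_1=\omega$. As $\ln(v_0/\omega)\le3p$, only $o(n_a)$ trials are needed. This proves (iii).

For (iv), fix a portal $u\in P_g$ and an eligible label $j$. The number of odd-round pilots with label $j$ and address $u$ is asymptotically Poisson, with mean

$$\mu\ge\frac{n_a}{4}\cdot\frac{\varepsilon p}{Jn_g}\ge\varepsilon\Lambda^{-3\ell_{i-1}}\ge\frac1{\ell_i}.$$

If $s\le\ell_i$ labels are eligible, the first eligible pilot at $u$ exists and has label $j$ with limiting probability $(1-e^{-s\mu})/s\ge0.6/\ell_i$. So whp there are at least $2h$ attempts with label $j$. At most $p\omega=o(h)$ of them meet an empty portal.

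In every other attempt, the exit address has never been inspected before. To see this, note that restockings of one $P_g$ are more than $b$ phases apart. Also, a page that moves within the reserve to $Q_g$ does so by phase $g+2$, while $P_g$ is first restocked in phase $g+3b$. Two inspections of the same page thus concern different anchors. Each of these attempts therefore succeeds with conditional probability $1-o(1)$, and (iv) follows.

It remains to prove (i). At the start of phase $a\ge2$, at least $t_{a-1}-p\omega$ slots are filled, and only $o(n_a)$ of them lie beyond $Q_{a-1}$. So $Q_{a-1}$ has at most $v_0=n_{a-1}/2+o(n_a)$ empty slots. Apply (9) to step 4 with $v_1=p^{-5}n_{a-1}$, or with $v_1=\omega$ if the bank is early. In both cases $\lambda^{-1}\ln(v_0/v_1)=o(n_a)$. The phase supplies $n_{a-1}/2+n_a/2-o(n_a)$ trials, which is enough.

Finally, let $j=a-2$ be the index of a bank that is not early. For each $i\le b$, there are $\ell_i$ values of $g$ satisfying (8). Their helpers for $Q_j$ are still in place, because $j+2<g+3\ell_i$. Suppose $v$ non-weak slots of $Q_j$ are empty. The helpers assigned to them occupy at least a fraction

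$$\frac{vD/4}{n_g/p}=\frac{vJ}{16\,\ell_in_j}$$

of each such $P_g$. A pilot's portal addresses are independent. So (9) applies to step 1 with $\kappa=\varepsilon$, $\lambda=bJ/(16n_j)$, $v_0=p^{-5}n_j$ and $v_1=\omega$. The number of trials needed is at most

$$\Big(\frac{48p}{\varepsilon bJ}+o(1)\Big)n_j<\frac{n_j}{4\Lambda},$$

and the phase has at least $n_j/(4\Lambda)$ even rounds. By (iii), at most $J\omega$ weak slots of $Q_j$ are empty. This proves (i).

After the last phase, at most $p^2\omega+2r\Lambda^{-(J-b-2)}\le e^{-2p}r$ slots are empty. ∎

We now embed the game in a strategy of depth $k\in\{1,2\}$. The cache consists of a reserve of $r=Np^{-k-1/4}$ slots, a *buffer* $B$ of $Np^{-k+1/4}$ slots, and a *main bank* $M$ containing the rest. Put $d=\lfloor p/4\rfloor$.

Besides its reserve addresses, a carrier gets $\lceil p^{3/4}\rceil$ addresses in $B$ and $p-\lfloor p/b\rfloor$ addresses in $M$. A pilot gets $2d$ addresses in $M$. A third kind of page, called *plain*, has $p$ addresses in $M$ and no others. All these addresses are independent and uniform, and no page has more than $p$ in total.

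**One-move strategy:** A page is a pilot with probability $\varepsilon$, and otherwise a carrier.

**Two-move strategy:** A page is a pilot with probability $4\varepsilon/d$, a carrier with probability $25/d$, and otherwise plain.

In both cases the mean number of main addresses of a page is

$$p-O(p^{2-k}/b).\tag{10}$$

The first $d$ main addresses of a page are its *routing* addresses, and the next $d$ are its *spare* addresses. The *search set* $S$ of an arriving page consists of its routing addresses and, if $k=2$, the routing addresses of the pages residing there. Any resident of $S$ can be moved to an empty address of its own by a chain of at most $k$ relocations that admits the new page.

Both strategies handle an arriving page in three stages, stopping when a slot is filled.

*Stage I.* Read the new page's routing addresses, one at a time. Then read the unread main addresses of the pages residing there, and then those of the other residents of $S$. As soon as an address is found empty, move its owner there.

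*Stage II.* Do the same with the unread buffer addresses of the residents of $S$.

*Stage III.* If $S$ holds $3\theta$ *unused* carriers, meaning carriers never offered before, offer them in the next round of the game, provided a round remains. After round $r/3$, a pilot is supplied as follows.

- For $k=1$, the new page is offered if it is a pilot. Its kind has not been inspected until now.
- For $k=2$, its spare addresses are searched for an unused pilot and then *cancelled*, so that Stage I never reads them. We show below that the search succeeds with probability at least $\varepsilon$. A coin toss makes the probability of an offer exactly $\varepsilon$.

Every action in the game is then a chain of at most $k$ relocations. If no slot is filled, the new page is sent back.

The choice of which address to read never depends on its value. The main addresses read therefore form an independent uniform sequence, and every slot read is occupied from then on. So whp, for all $T$, the empty fraction of $M$ after $T$ readings is at most

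$$e^{-T/|M|}+N^{-1/4}.\tag{11}$$

The same holds for $B$. This way of counting first readings as coupons is also used in [7]. We must show that nearly all main addresses do get read.

**Lemma 2.** *Let $U\subseteq M$ have density $\rho$ and be determined before a page arrives. Put $\gamma=p^{0.9-k}$. Whp, the following bounds on conditional probabilities hold at every arrival.*

*(a) Suppose $\rho\ge1-e^{-21}$ if $k=1$, or $\rho\ge24/d$ if $k=2$. Except with probability $e^{-2p}$, the set $S$ contains an empty slot or at least $d/2$ slots of $U$.*

*(b) Suppose $\rho\ge\gamma$. Except with probability $p^{-5}$, the set $S$ contains an empty slot or at least $c_1\rho p^k$ slots of $U$, where $c_1>0$ is an absolute constant.*

*Proof.* Expose the new page's routing addresses in turn, deleting from $U$ the slots already found. At most $p^2$ slots are deleted, which does not affect the limiting density.

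For $k=1$, each address finds a new slot of $U$ with limiting probability $\rho$. In (a), the probability of $d/2$ failures is at most $2^d(e^{-20})^{d/2}\le e^{-2p}$. Part (b) is a Chernoff bound.

Now let $k=2$. Whp, every subset of $M$ of density $\sigma\le24/d$ is missed by the routing addresses of at most $(e^{-\sigma d}+p^{-1/3})N$ pages. Indeed, Hoeffding's bound for one subset is $\exp(-2p^{-2/3}N)$, and there are only $\exp(O(N\log p/p))$ subsets. This property passes to the pages seen up to any given time. Given it, a new routing address is empty, or holds a page with a routing address in the subset, with probability at least

$$1-e^{-\sigma d}-2p^{-1/3}.\tag{12}$$

For $\sigma=21/d$ this exceeds $1-e^{-20}$, and (a) follows as before.

If $\gamma\le\rho\le24/d$, then (12) with $\sigma=\rho/2$ is at least a constant times $\rho d$. If $\rho>24/d$, choose $\lfloor\rho d/22\rfloor$ disjoint subsets of $U$ of density $21/d$. By Markov's inequality, with probability at least $1/2$ the address is empty or its resident hits at least half of these subsets. In either case a Chernoff bound over the $d$ addresses gives (b), with failure probability $\exp(-\Omega(p^{0.9}))$. ∎

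We can now prove the upper bounds. All statements that follow hold whp.

First let $U$ consist of the slots of $M$ that are empty or hold an unused carrier. Every other slot of $M$ holds a non-carrier or one of at most $3\theta r$ used carriers. So $U$ has density $1-o(1)$ for $k=1$, and at least $25/d-O(p^{-5/4})$ for $k=2$. By Lemma 2(a), at most $2e^{-2p}N$ pages reach Stage III without enough carriers. At most $|M|+|B|$ pages stop in the first two stages. Hence at least $r-2e^{-2p}N$ rounds are played.

Consider the moment when $r/3$ rounds have been played. All buffer addresses of the $\theta r$ used carriers have been read, and there are at least $\theta rp^{3/4}\ge3p|B|$ of them. By (11), at most $e^{-2p}|B|$ buffer slots are empty. In particular, at least $|B|/2$ pages have gone beyond Stage I.

Call a page *exhausted* if all its uncancelled main addresses have been read. A page that goes beyond Stage I has no empty slot in $S$, and it exhausts every resident of $S$. Let $L$ be $|M|$ minus the number of pages exhausted so far. Apply Lemma 2(b) to the set of slots of $M$ not holding an exhausted page, which has at least $L$ elements. While $L\ge\gamma|M|$, each page that goes beyond Stage I multiplies $L$ by at most $1-c_1p^k/N$, with at most $2p^{-5}N$ exceptions. At least $|B|/3$ such pages are not exceptions, and

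$$(1-c_1p^k/N)^{|B|/3}\le\exp(-c_1p^{1/4}/3)<\gamma.$$

So by this moment at least $(1-2\gamma)N$ pages are exhausted.

At most $rd$ addresses are ever cancelled. By (10), the number of main addresses read is at least

$$N\big(p-O(p^{2-k}/b)\big)-2\gamma pN-rd=N\big(p-O(p^{2-k}/b)\big).$$

By (11), the main bank has at most $N\exp(-p+O(p^{2-k}/b))$ empty slots from this moment on.

For $k=2$, the number of slots of $M$ holding an unused pilot is therefore at least $4\varepsilon N/d-O(Np^{-7/4})\ge3\varepsilon N/d$ in all later rounds. The spare addresses of the new page are unread, so they find one with probability at least $1-e^{-3\varepsilon}\ge\varepsilon$, as promised.

The reserve addresses of a page play no part until it is offered. The offers thus have the distribution required by Lemma 1. Each unplayed round leaves at most one more slot empty. Adding the three parts of the cache, we obtain whp

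$$W\le N\exp\big(-p+O(p^{2-k}/\log^*p)\big),\qquad k=1,2.\tag{13}$$

A strategy of depth $2$ also has depth $k$ for every $k\ge2$. This gives the upper bounds in (1) and (2) and completes the proof of the Theorem.

The result extends to a cache with some room to spare. Suppose only $(1-\delta)N$ pages arrive, and at most $\eta N$ may be sent back, where $0<\eta\le\delta$ are fixed and $\delta$ is small. With two relocations, this can be achieved whp with

$$p=\ln(1/\delta)+\log_2\log_2(2\delta/\eta)+O(1).$$

Run the two-move strategy on $(1-\delta)N$ slots with $\lceil\ln(1/\delta)\rceil+3$ addresses. By (13), it rejects at most $\delta N/8$ arriving pages. Offer these, as in [3], to further banks of sizes $\delta N/2,\delta N/4,\dots$, with one address in each. If $xn$ pages try a bank of size $n$, whp at most $x^2n/2$ fail. So the ratio $x$, initially at most $1/4$, is at worst squared from one bank to the next. After $t$ banks, at most $\delta N\,4^{-2^t}$ pages remain.

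In summary, we have determined how the best utilization of a $p$-way cache, filled from empty by random pages, depends on the number of relocations allowed per page. For large $p$, one relocation leaves an empty fraction $\exp[-p+\Theta(p/\log^*p)]$. Two leave $(1+o(1))e^{-p}$, and further relocations cannot improve this leading term.

These results concern what is possible in principle. Our constants are far too large to guide the design of a four- or eight-way cache. The address distributions are non-uniform and correlated within a page. We count relocations but not the computation that selects them, whereas the hash tables of [7,8] bound their running time and store every key. We also do not treat a cache from which pages keep departing. The constant in the exponent of (1) and the best strategies for small $p$ remain open.
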